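# Gradient Attacks Can Miss a Backdoor Among Many Classes: A Sharp $K^{-1/2}$ Threshold in a Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu, Sun, Miao, Jin and Hua observed that untargeted adversarial examples of a backdoored model tend to receive the backdoor's target label. They supported this with a theorem that, in a linear model, the perturbation aligns with the trigger. We show that no guarantee of this kind holds for standard gradient attacks uniformly in the number of classes $K$.

We construct separable data on which ordinary all-to-one poisoning with an additive trigger $P$ gives an explicit max-margin linear classifier. Fix the $\ell_2$ budget $\epsilon$, and let $K\to\infty$ and $|P|\to0$. At logit margin at least $\ln K$, the exact maximizer of the cross-entropy sends every non-target image to the target, and its cosine with $P$ tends to one. Now consider *monotone* gradient attacks, which weight the wrong classes in the order of their logits, as PGD on the cross-entropy or margin loss does. The best of them, with any number of steps, reaches the target with probability
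$$(1+o(1))\min\Big\{1,\ \frac4{|P|}\sqrt{\frac{2\epsilon}K}\Big\}.$$
When $|P|\sqrt K\to\infty$, all of them stay almost orthogonal to $P$ on almost all images. The upper bound extends to random starts and to $\ell_\infty$-PGD when the data are randomly embedded in a dimension polynomial in $K$ and the number of steps.

## 1 Introduction

A classifier can be attacked during training, by planting a backdoor, or at test time, by perturbing its input. Niu et al. [1], extending Mu et al. [2], report a link between the two threats. An untargeted attack on an infected model tends to end in the backdoor's target class, and its outputs resemble triggered images. Their Progressive Unified Defense (PUD) therefore fine-tunes on adversarial examples as substitutes for triggered images.

Their Theorem 1 supports this link for logistic regression. The clean data lie in a subspace and are separable with margin $\tau$, and the trigger adds a vector $P$. Under conditions on the margin and the budget, the share of the perturbation along $P$ is bounded from below. The bound approaches $\sin(\pi/8)\approx0.38$ as the number of poisoned images grows, for every number of classes $K$.

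The perturbation in [1] is defined by a maximization problem, but in practice it is computed by gradient ascent, and the experiments in [1] have at most 43 classes. We ask whether the link survives for gradient ascent when $K$ is large.

It need not. A standard attack gives the class ranked $k$-th at most a $1/k$ share of its gradient weight. The target usually starts far down the ranking, so the attack moves slowly along $P$. Its budget is exhausted before the target can climb, and further steps do not help. Table 1 shows the effect on a single infected model.

**Table 1.** Probability that a non-target image is sent to the target class. The $\ell_2$ budget $\epsilon$ is fixed, $K\to\infty$, $\lvert P\rvert\to0$, $\tau\ge\ln K$, and gradient attacks start at the clean image.

| Attack | Probability | Result |
|---|---|---|
| Exact maximizer of cross-entropy | $1$ | Proposition 2 |
| Best monotone attack | $(1+o(1))\min\{1,4\sqrt{2\epsilon/K}/\lvert P\rvert\}$ | Theorems 4, 7 |
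| PGD on cross-entropy | at most the row above, and at most $\frac{\ln(1+16/\lvert P\rvert^2)}{2\tau}+\frac4K$ | Theorems 4, 5 |
| PGD on margin loss | at most $4/K$ | Theorem 5 |

Our contributions are the following.

1. We prove a rank barrier for monotone attacks. It applies to any continuously differentiable classifier that satisfies explicit bounds on inner products of its gradients.
2. We give a poisoning example whose max-margin classifier is known exactly at finite sample size. The exact attack finds triggers up to a constant norm, while monotone attacks need $|P|=O(K^{-1/2})$.
3. We give a monotone attack that matches the barrier on this example, including its leading constant. We also give a two-step attack that escapes the barrier by not being monotone.

## 2 Related Work

### 2.1 Backdoor Attack

Manoj and Blum [3] explain how directions unused by clean data make room for backdoors. The authors of [4] show that such a direction can carry a backdoor in a linear model without changing its clean behaviour. Our example uses this idea. Flynn et al. [5] analyze how trigger strength affects the learned weights on Gaussian mixtures. Those works study the trained model, whereas we study what an attack on it can find.

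Zhu et al. [6] design poisoning that hides a trigger from gradient-based inversion in nonlinear networks. Our model is linear, and our poisoning makes no attempt to hide.

### 2.2 Adversarial Attack

The standard untargeted attack is projected gradient descent (PGD) [7] on the cross-entropy or on the margin loss [8]. The closest work on its limits is by Gowal et al. [9]. They show by example that PGD can miss adversarial examples of a linear classifier, and that attacking every class separately is optimal for linear models. Croce and Hein [10] show that the cross-entropy attack is sensitive to the scale of the logits.

So it is known that PGD can be suboptimal. Our bound covers all monotone losses and step schedules at once, holds for a trained infected model, and is sharp in $K$.

### 2.3 Connections between Adversarial and Backdoor Attacks

Shan et al. [11] plant trapdoors in order to attract adversarial examples. Karayalcin et al. [12] examine the link of [1,2] in vision transformers. Abad et al. [13] test untargeted PGD on infected networks and caution that its failure to reach the target is no evidence that a backdoor is absent. We prove one mechanism for such failures. We know of no earlier threshold for this link in terms of the number of classes.

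## 3 The Limits of the Connection

We first fix the data and the attacks, and compute the infected model. We then state the barrier and apply it. Proofs are in the appendices.

### 3.1 Preliminaries

#### 3.1.1 Backdoor Attack

Let $K\ge3$. Images lie in $\mathbb R^{K+1}$, with orthonormal basis $e_0,\dots,e_K$ and Euclidean norm $|\cdot|$. A clean image of class $y\in\{1,\dots,K\}$ has $x_0=0$ and $x_y=2$. Its other coordinates are independent. Each equals $1$ with probability $1/K$, equals $-1$ with probability $1/K$, and is otherwise uniform on $(-1,1)$. Thus the clean data lie in a subspace, are separable, and treat all classes alike.

The trigger is $P=|P|e_0\ne0$ and the target label is $l$. We write
$$\beta=4/|P|.$$
The training set contains at least $16K^2$ independent clean images of each class. For each $y\ne l$, it also contains at least $16K^2$ independent images of class $y$ with $P$ added and the label changed to $l$. Adding more clean images makes the poisoning rate as small as desired. This is the all-to-one attack of the experiments in [1]; the theorem in [1] poisons a single source class.

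The learner returns the max-margin classifier. It minimizes $\sum_c|w_c|^2$ subject to $\langle w_{y_i}-w_c,x_i\rangle\ge1$ for all training pairs $(x_i,y_i)$ and all $c\ne y_i$. On separable data, the normalized solution of ridge-penalized multiclass logistic regression converges to the normalized max-margin solution as the penalty vanishes [14].

#### 3.1.2 Untargeted Adversarial Attack

Let $s_1,\dots,s_K$ be continuously differentiable logits, and let $x$ have label $y$. The cross-entropy at scale $\tau$ is
$$\mathcal L_\tau=\ln\Big(1+\sum_{c\ne y}e^{\tau(s_c-s_y)}\Big).$$
For the max-margin classifier, $\tau$ is the logit margin. The gradient of $\mathcal L_\tau$ is a positive multiple of a weighted average of the vectors $\nabla(s_c-s_y)$, in which higher logits get larger weights. We keep only this property.

**Definition 1.** A *monotone run* with budget $\epsilon>0$ and slack $\zeta\ge0$ consists of perturbations $r^0,r^1,\dots$ and probability vectors $q^0,q^1,\dots$ on the classes $c\neq y$. With
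$$g^j=\sum_{c\ne y}q^j_c\,\nabla(s_c-s_y)(x+r^j),$$
it must satisfy two conditions.

- **(M1)** $q^j_c\ge q^j_{c'}$ whenever $s_c(x+r^j)>s_{c'}(x+r^j)$.
- **(M2)** $|r^j-\bar r^j|\le\zeta$ for some $\bar r^j=\sum_{i<j}\eta_{ji}g^i$ with all $\eta_{ji}\ge0$ and $|\bar r^j|\le\epsilon$.

The *accumulated weight* of class $c$ is $a^j_c=\sum_{i<j}\eta_{ji}q^i_c$. The run *hits* the target if $s_l$ is a largest logit at some $x+r^j$. The slack is zero unless stated otherwise. An attack is *monotone* if its runs are.

Projection onto the $\ell_2$ ball is a rescaling. So the definition covers $\ell_2$-PGD started at $x$, with arbitrary step sizes and with gradient momentum. The loss may be $\mathcal L_\tau$, the margin loss $\max_{c\ne y}s_c-s_y$, or an average of the top few margins, and it may change at every step. Attacks that aim at a chosen class, or give some wrong classes negative weight, are not covered.

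The *alignment* of $r\ne0$ is $\langle r,e_0\rangle/|r|$, its cosine with the trigger.

### 3.2 The Infected Model

**Theorem 1.** *With probability at least $1-2K^2e^{-2K}$ over the training set, the max-margin logits are, up to a term common to all classes,*
$$s_c(x)=x_c\quad(c\ne l),\qquad s_l(x)=x_l+\beta x_0. \tag{1}$$
*On the same event, training without the poisoned images gives $s_c(x)=x_c$ for all $c$.*

We call (1) the *infected model* and the second classifier the *benign model*. The infected model classifies every clean image correctly and assigns every triggered image to $l$. The link of [1] holds in it in a strong form, provided that the attack is solved exactly.

**Proposition 2.** *In the infected model, let $\tau\ge\ln K$ and $\epsilon\beta>4+\sqrt2\epsilon$. For every clean image of a class $y\ne l$, every maximizer $r$ of $\mathcal L_\tau(x+r)$ over $|r|\le\epsilon$ gives the label $l$. Its alignment is at least $1-(3+\sqrt2\epsilon)/(\epsilon\beta)$.*

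Both statements are proved in Appendix A.

### 3.3 The Rank Barrier

The next theorem does not assume that the classifier is linear.

**Theorem 3.** *Let the logits be continuously differentiable, and let $y\ne l$. Let $I$ be a set of $k\ge1$ classes other than $y$ and $l$, with $s_c(x)-s_l(x)\ge D$ for all $c\in I$. Suppose there are $\mu,G,L\ge0$, $\kappa>0$ and a unit vector $u$ such that, for all $c\in I$ and all $x',x''$ within distance $\epsilon+\zeta$ of $x$,*
$$
\begin{aligned}
\langle\nabla(s_l-s_c)(x'),\nabla(s_b-s_y)(x'')\rangle&\le\mu &&(b\ne y,l),\\
\langle\nabla(s_l-s_c)(x'),\nabla(s_l-s_y)(x'')\rangle&\le G,\\
|\nabla(s_l-s_c)(x')|&\le L,\\
\langle u,\nabla(s_b-s_y)(x'')\rangle&\ge\kappa &&(b\ne y).
\end{aligned}
$$
*If*
$$D>\frac\epsilon\kappa\Big(\mu+\frac G{k+1}\Big)+L\zeta, \tag{2}$$
*then at every iterate of every monotone run with budget $\epsilon$ and slack $\zeta$, all classes in $I$ have larger logits than $l$. Moreover $a_l^j\le|\bar r^j|/(\kappa(k+1))$.*

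A faint trigger makes $G$ large, which is why it attracts the exact attack. In (2), however, $G$ is divided by the number of classes ahead of the target. For the infected model we may take
$$u=-e_y,\quad \kappa=1,\quad\mu=0,\quad G=1+\beta^2,\quad L=\sqrt{2+\beta^2}. \tag{3}$$

The barrier does not need orthogonal classes. Replace each $x_c$ in (1) by $\langle u_c,x\rangle$, for unit vectors $u_c\perp e_0$ with pairwise inner products at most $\omega<1$ in absolute value. Then $u=-u_y$, $\kappa=1-\omega$, $\mu=4\omega$, $G=4+\beta^2$ and $L=2+\beta$ are valid choices. The proof of Theorem 3 is in Appendix B.

### 3.4 Theoretical Analysis of the Threshold

From now on, probabilities refer to a fresh clean image of a fixed class $y\ne l$, unless stated otherwise. Put
$$h=\beta\sqrt{2\epsilon/K}=\frac4{|P|}\sqrt{\frac{2\epsilon}K}.$$

**Theorem 4.** *Fix $\epsilon>0$, and let $K\to\infty$ and $|P|\to0$ at any relative rate. In the infected model, the following hold outside a set of images of probability at most $(1+o(1))h$.*

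1. *No monotone run with budget $\epsilon$ and slack at most $1/K$ hits the target.*
2. *Every iterate of such a run has $|\langle r^j,e_0\rangle|\le\sqrt{8\epsilon/K}+1/K$. With zero slack, every nonzero iterate has alignment in $[0,\sqrt{8/(\epsilon K)}]$.*

*On the event of Theorem 1, statement 1 also holds for ridge-penalized logistic regression, once the penalty is small enough in terms of $\epsilon$ and the training set.*

In the range $K^{-1/2}\ll|P|\ll1$, the trigger lies well inside the attack's budget. The exact attack of Proposition 2 has alignment $1-o(1)$. Yet on almost every image, every monotone attack has alignment $o(1)$. The proof is in Appendix B.

The two standard losses obey a further bound, which holds for every trigger.

**Theorem 5.** *In the infected model, let $K\ge3$, $\epsilon$ and $P$ be arbitrary, and consider runs with zero slack.*

1. *The probability that some run using the gradients of $\mathcal L_\tau$ hits the target is at most $\frac{\ln(1+\beta^2)}{2\tau}+\frac4K$.*
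2. *With probability at least $1-4/K$, every run using the margin loss misses the target, stays orthogonal to $P$, and is also a margin-loss run on the benign model.*

A larger margin $\tau$ strengthens the bound of [1]. For PGD in our example it works the other way: as $\tau\to\infty$, the hit rate falls to the order of chance, however faint the trigger is. The proof is in Appendix C.

The experiments in [1] also use $\ell_\infty$ attacks, which depend on the pixel basis. To model a dense trigger, we embed the images in $\mathbb R^d$ by a uniformly random $d\times(K+1)$ matrix $\Phi$ with orthonormal columns. The max-margin logits become $s_c(\Phi^\top X)$, so a pixel perturbation $R$ acts through $r=\Phi^\top R$. As in the attack problem that [1] states for infected models, there is no box constraint on pixels.

**Theorem 6.** *Let $0<\zeta\le\epsilon$, $0<p<1$, $T\ge1$ and $d/\ln d\ge C\epsilon^2K^3T/(\zeta p)^2$, where $C$ is an absolute constant. Consider $T$ steps of either attack below, with class weights obeying (M1) and a start independent of $\Phi$.*

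- *$\ell_2$-PGD with budget $\epsilon$ and any start in the ball.*
- *Sign-gradient $\ell_\infty$-PGD with budget $\epsilon\sqrt{\pi/(2d)}$, step sizes fixed in advance, and a start in the ball with i.i.d. coordinates.*

*With probability at least $1-p$ over $\Phi$ and the start, simultaneously for all images, the vectors $\Phi^\top R^j$ form a monotone run with budget $\epsilon$ and slack $\zeta$.*

Taking $\zeta=1/K$ extends Theorem 4 to these attacks. The random embedding matters for $\ell_\infty$. If the trigger occupies pixels that are blank in all clean images, a sign step moves along it at full speed whenever $q_l>0$. The proof is in Appendix D.

## 4 Matching Attacks

### 4.1 An Optimal Monotone Attack

To help a low-ranked target, a monotone attack must spread its weight. Algorithm 1 spreads it evenly and then drops one class at a time. It needs to know neither $l$ nor $P$.

> **Algorithm 1: Peeling attack**
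>
> **Input:** logits $s$, an image $x$ with label $y$, a budget $\epsilon$.
>
> **Init:** let $r=0$, and let $J$ contain all classes except $y$.
>
> **Step 1:** let $g$ be the average of $\nabla(s_c-s_y)(x+r)$ over $c\in J$, and set $r=\epsilon g/|g|$.
>
> **Step 2:** if $|J|=1$, return $r$. Otherwise remove from $J$ a class with the smallest logit at $x+r$, and go to Step 1.

For a clean image of class $y\ne l$, let $D_1\ge\dots\ge D_{K-2}$ be the values $x_c-x_l$ with $c\ne y,l$. Define
$$B_k=\frac{\epsilon\beta^2}{\sqrt{(k+1)(k+2)+\beta^2}}.$$

**Theorem 7.** *In the infected model, Algorithm 1 is monotone. Let $\epsilon\beta\ge3$.*

1. *If $D_k>B_k$ for some $k$, no monotone run with zero slack hits the target.*
2. *If $D_k<B_k$ for all $k$, Algorithm 1 ends in class $l$ with alignment $\beta/\sqrt{2+\beta^2}$.*
3. *In the limit of Theorem 4, Algorithm 1 hits the target with probability $(1+o(1))\min\{1,h\}$.*

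Apart from cases of equality, Algorithm 1 therefore succeeds on every image on which any monotone attack succeeds. In particular, the constant in Theorem 4 cannot be improved. The proof is in Appendix E.

### 4.2 Optimality of the Example

Among linear models with a single trigger weight and the same normalization, no class geometry gives a gap of larger order than $\sqrt K$.

**Proposition 8.** *Let $s_c(x)=\langle u_c,x\rangle+\beta x_0\mathbf 1\{c=l\}$, where $u_c\perp e_0$ and $|u_c-u_{c'}|\le\sqrt2$. Let $x$ have label $y\ne l$, and suppose its logits differ by at most $3$. There is a constant $C_\epsilon$, depending only on $\epsilon$, such that the first step of Algorithm 1 hits the target whenever $\beta\ge C_\epsilon\sqrt K$.*

This is also proved in Appendix E.

### 4.3 Escaping the Barrier

The barrier comes from ranking classes by their logit values. Ranking them by how their logits change avoids it in our example.

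After the first step of Algorithm 1, the target's logit has risen $1+\beta^2$ times as much as that of any other wrong class. Choose the class $c$ whose logit rose most, and return the vector of length $\epsilon$ along $\nabla(s_c-s_y)$. This vector has alignment $\beta/\sqrt{2+\beta^2}$. It raises $s_l$ by $\epsilon(1+\beta^2)/\sqrt{2+\beta^2}>\epsilon\beta$ and raises no other logit. For $\epsilon\beta\ge3$, two gradient evaluations thus send every non-target image to $l$.

## 5 Consequences for the Defense

PUD uses an untargeted attack to generate its fine-tuning data, and [1] measures robust accuracy with PGD. The barrier affects both uses.

**Corollary 9.** *Fix $0<\epsilon<1/\sqrt2$, let $|P|\to0$ and $|P|\sqrt K\to\infty$, and draw labels uniformly. The infected model has true $\ell_2$ robust accuracy $0$ at radius $\epsilon$. Against every monotone attack with zero slack, its accuracy is $1-o(1)$. On an extra dataset of $o(|P|\sqrt K)$ random clean images, with probability $1-o(1)$, no such attack produces any misclassified example.*

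*Proof.* Eventually $|P|\le\epsilon$. Adding $P$ misclassifies every non-target image, and subtracting $P$ misclassifies every target image.

For $y\ne l$ and $c\ne y,l$, we have $s_y-s_c\ge1-\sqrt2\epsilon>0$ throughout the ball. So an attack on a non-target image can succeed only by hitting $l$. By Theorem 4, the fraction of images on which some monotone attack succeeds is at most $(1+o(1))h+1/K$. A union bound gives the last claim. ∎

We do not prove that PUD fails with a large extra dataset. On images of the target class, every gradient $g^j$ has component $-\beta$ along $e_0$, so those images do expose the trigger, with its sign reversed. Fine-tuning may erase the backdoor through them. What fails in our example is the explanation given in [1], that adversarial examples from arbitrary classes act as triggered images.

## 6 Conclusion

Whether adversarial examples reveal a backdoor depends on the attack algorithm and on the number of classes, even in a linear model. In our example, the exact attack reveals triggers up to a constant norm, while the best monotone attack reveals them only up to order $K^{-1/2}$. The example is synthetic and does not contradict the experiments in [1] or their theorem. It suggests testing the link on tasks with thousands of classes, and comparing PGD there with attacks that rank classes by logit changes.

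## Appendix A: The Infected Model

**Proof of Theorem 1.** We first show that the following hold with the stated probability.

- **(H1)** For all $y\ne c$, the point $2e_y+e_c$ lies in the convex hull of the clean training images of class $y$.
- **(H2)** For all $y\ne l$, the point $2e_y-e_l+P$ lies in the convex hull of the poisoned images with source $y$.

We use the count of Wendel and Cover [15,16]. For any $n$ vectors in $\mathbb R^m$, linear functionals realize at most $2\sum_{i<m}\binom{n-1}i$ strict sign patterns. Hence $n$ independent symmetric random vectors fail to contain $0$ in their convex hull with probability at most $\Pr[\mathrm{Bin}(n-1,\tfrac12)<m]$.

Fix $y\ne c$. The number of class-$y$ images with $x_c=1$ is binomial with mean at least $16K$. By Chernoff's bound it is at least $8K$, except with probability $e^{-2K}$. Take the first $8K$ such images. Their remaining $K-2$ random coordinates form independent symmetric vectors. By the count above and Hoeffding's inequality, the hull of these vectors misses $0$ with probability at most $\exp(-2(3K)^2/(8K))\le e^{-2K}$.

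The same argument with $x_l=-1$ treats (H2). There are $K^2-1$ conditions, so a union bound gives the stated probability.

Assume (H1) and (H2), and let $(w_c)$ be feasible. Margin constraints pass to convex hulls. So $v=w_y-w_c$ satisfies
$$2v_y+v_c\ge1,\qquad v_y+2v_c\le-1.$$
These imply $v_y\ge1$ and $v_c\le-1$. When $c=l$, (H2) also gives
$$-|P|v_0\ge1+2v_y-v_l\ge4.$$
Therefore $|w_y-w_c|^2\ge2$ for every pair, and $|w_y-w_l|^2\ge2+\beta^2$. Now use the identity
$$K\sum_c|w_c|^2=\sum_{y<c}|w_y-w_c|^2+\Big|\sum_cw_c\Big|^2.$$
The weights of (1), with their mean subtracted, attain all these lower bounds and have zero sum.

They are also feasible. A clean image has $s_y-s_c=2-x_c\ge1$. A poisoned image has $s_l\ge3$, and all its other logits are at most $2$. The objective is strictly convex, so these weights are the unique solution. The benign case is the same argument without (H2). ∎

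**Proof of Proposition 2.** At $r=\epsilon e_0$ we have $s_l-s_y\ge\epsilon\beta-3$. So a maximizer $r$ satisfies
$$\max_{c\ne y}(s_c-s_y)(x+r)\ge\epsilon\beta-3-\frac{\ln K}\tau\ge\epsilon\beta-4>\sqrt2\epsilon.$$
For $c\ne y,l$, the difference $s_c-s_y$ is at most $\sqrt2\epsilon-1$ on the ball. Hence the maximum is attained only by $l$, and $x+r$ gets the label $l$.

Also $(s_l-s_y)(x+r)\le\sqrt2\epsilon-1+\beta\langle r,e_0\rangle$. This gives $\beta\langle r,e_0\rangle\ge\epsilon\beta-3-\sqrt2\epsilon>0$. Dividing by $\beta|r|\le\beta\epsilon$ finishes the proof. ∎

## Appendix B: The Barrier and the Threshold

**Proof of Theorem 3.** We use induction on $j$. Suppose that all classes in $I$ are above $l$ at every iterate $i<j$; this is vacuous for $j=0$. By (M1), $q^i_l\le1/(k+1)$ for those $i$.

Put $A=\sum_{i<j}\eta_{ji}$. Then $a^j_l\le A/(k+1)$. Since $\langle u,g^i\rangle\ge\kappa$ for each $i$,
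$$\kappa A\le\langle u,\bar r^j\rangle\le|\bar r^j|\le\epsilon.$$
This proves the bound on $a^j_l$.

For $c\in I$, the mean value theorem gives a point $x'$ between $x$ and $x+r^j$ with
$$
\begin{aligned}
(s_l-s_c)(x+r^j)&\le-D+\langle\nabla(s_l-s_c)(x'),\bar r^j\rangle+L\zeta\\
&\le-D+\mu A+Ga^j_l+L\zeta.
\end{aligned}
$$
The right side is negative by (2), which completes the induction. ∎

**Proof of Theorem 4.** Let $\Delta=1-x_l$. For $0\le t<2$, let $N(t)$ count the classes $c\ne y,l$ with $x_c\ge1-t$. It is binomial, and its mean is within $3$ of $Kt/2$. Note that $Kh^2/2=\epsilon\beta^2$. Since $\beta\to\infty$, eventually $h\ge K^{-1/2}$.

Fix $\delta\in(0,1)$. We show that the exceptional set has probability at most $(1+\delta+o(1))h$. The theorem then follows by letting $\delta\to0$ slowly. We may assume $(1+\delta)h<1$. Consider the event
$$\Delta\ge2(1+\delta)h,\qquad N(h)\ge(1-\delta/2)Kh/2. \tag{4}$$
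The first condition fails with probability at most $(1+\delta)h+1/K$. By Chernoff's bound, the second fails with probability $e^{-\Omega(\delta^2Kh)}$. Both this term and $1/K$ are $o(h)$.

On (4), apply Theorem 3 to the $k=N(h)$ counted classes, with the constants (3) and $D=(1+2\delta)h$. The right side of (2) is at most
$$\frac{\epsilon(1+\beta^2)}{k+1}+\frac{\sqrt{2+\beta^2}}K\le\frac{(1+\beta^{-2})h}{1-\delta/2}+o(h)\le(1+\delta+o(1))h.$$
So (2) eventually holds with at least $\delta h/2$ to spare. This proves statement 1.

Since $k\ge Kh/4$, we also have
$$0\le\langle\bar r^j,e_0\rangle=\beta a^j_l\le\frac{4\beta}{Kh}|\bar r^j|=\sqrt{\frac8{\epsilon K}}\,|\bar r^j|.$$
Together with (M2), this gives statement 2.

Finally, multiplying all logits by a positive constant changes neither the monotone runs nor their hits. After such a rescaling, the logistic regression weights converge to the max-margin weights as the penalty vanishes [14]. For linear logits and $u=-e_y$, the constants in (2) can be chosen continuously in the weights, uniformly over the bounded set of clean images. The spare $\delta h/2$ therefore preserves (2) on (4) for all small enough penalties. ∎

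## Appendix C: The Standard Losses

In the infected model with zero slack, an iterate $r$ with accumulated weights $a_c$ satisfies
$$s_c(x+r)=x_c+a_c+\beta^2a_l\mathbf 1\{c=l\}\qquad(c\ne y), \tag{5}$$
$$|r|^2=\Big(\sum_ca_c\Big)^2+\sum_ca_c^2+\beta^2a_l^2. \tag{6}$$

**Proof of Theorem 5.** Let $c\ne y,l$ attain $x_c-x_l=D_1$, and suppose $D_1>\ln(1+\beta^2)/\tau$. We show by induction that $s_c-s_l\ge D_1$ at every iterate of a cross-entropy run.

If this holds at all earlier iterates, then $q^i_c\ge e^{\tau D_1}q^i_l\ge(1+\beta^2)q^i_l$ at each of them. Hence $a_c\ge(1+\beta^2)a_l$, and (5) gives the claim. So the run never hits the target.

For the margin loss, suppose $D_1>0$. The same induction gives $q^j_l=a^j_l=0$ for all $j$. The iterates are then orthogonal to $P$, and their logits and attack gradients equal those of the benign model.

It remains to bound $\Pr[D_1\le t]$ for $t\ge0$. The event $x_l=\pm1$ has probability $2/K$. By symmetry, $x_l$ is strictly the largest of the $K-1$ random coordinates with probability at most $1/(K-1)$. In the remaining case, $x_l\in(-1,1)$ must lie in an interval of length $t$ determined by the other coordinates, which has probability at most $t/2$. Thus $\Pr[D_1\le t]\le t/2+4/K$. ∎

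## Appendix D: Random Starts and Sign Steps

**Proof of Theorem 6.** Let $m=K+1$. The gradient in pixel space is a positive multiple of $\Phi g^j$.

*The $\ell_2$ attack.* Each iterate has the form $R^j=\theta_jR^0+\Phi z^j$, where $\theta_j\in[0,1]$ and $z^j$ is a nonnegative combination of earlier gradients. We have $\mathbb E|\Phi^\top R^0|^2\le\epsilon^2m/d$. So $|\Phi^\top R^0|\le\zeta/2$ with probability at least $1-p$. Then $|z^j|\le\epsilon+\zeta/2$, and projecting $z^j$ onto the ball of radius $\epsilon$ gives the vector required in (M2).

*The $\ell_\infty$ attack.* A single sign step acts linearly on average, as in one-bit compressed sensing [17]. We extend that idea to many clipped steps.

Write $\Phi=\Gamma S^{-1/2}/\sqrt d$, where $\Gamma$ has independent rows $\gamma_i\sim N(0,I_m)$ and $S=\Gamma^\top\Gamma/d$. Put $\epsilon'=\epsilon\sqrt{\pi/(2d)}$, $R^0=\epsilon'U$ and $b^j=S^{-1/2}g^j$. Pixel $i$ of iterate $j$ equals
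$$R^j_i=\epsilon'F_j\big(U_i,\operatorname{sign}\langle\gamma_i,b^0\rangle,\dots,\operatorname{sign}\langle\gamma_i,b^{j-1}\rangle\big).$$
The function $F_j$ takes values in $[-1,1]$ and is determined by the step sizes. It is nondecreasing in each sign, because clipping is nondecreasing.

For a fixed tuple $b=(b^0,\dots,b^{j-1})$, define
$$v_j(b)=\mathbb E[\gamma_1F_j],\qquad \hat v_j(b)=\frac1d\sum_i\gamma_iF_j,$$
where each $F_j$ is evaluated at the corresponding pixel. We need three facts.

First, $|v_j(b)|\le\sqrt{2/\pi}$. Indeed, $\langle w,v_j(b)\rangle\le\mathbb E|\langle w,\gamma_1\rangle|=\sqrt{2/\pi}$ for every unit vector $w$.

Second, $v_j(b)$ is a nonnegative combination of $b^0,\dots,b^{j-1}$. By Farkas' lemma, it suffices to show $\langle w,v_j(b)\rangle\ge0$ for each unit $w$ that has nonnegative inner product with all of them. Condition on $U_1$ and on the part of $\gamma_1$ orthogonal to $w$. Then $F_j$ is a nondecreasing function of the centered variable $\langle w,\gamma_1\rangle$, so their product has nonnegative mean.

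Third, for an absolute constant $C'$,
$$\mathbb E\sup_{j\le T,\,b}|\hat v_j(b)-v_j(b)|\le C'\sqrt{m^3T\ln d/d}. \tag{7}$$
To see this, fix the sample. By Sauer's lemma, the values of $F_j$ on the $d$ pixels form at most $(T+1)(d+1)^{2mT}$ vectors as $j$ and $b$ vary. Symmetrization and Massart's finite class lemma then bound the expected supremum in each coordinate by $O(\sqrt{mT\ln d/d})$. Summing over the $m$ coordinates gives (7).

Also $\mathbb E\|S-I\|\le\sqrt{m(m+1)/d}$. Let $E$ be the sum of $\|S-I\|$ and the supremum in (7). By Markov's inequality, $E\le c\zeta/\epsilon$ with probability at least $1-p$, where $c$ can be made as small as we like by increasing $C$. The bound is uniform in $b$, so it covers the adaptively chosen gradients of every image.

Now $\Phi^\top R^j=\epsilon\sqrt{\pi/2}\,S^{-1/2}\hat v_j(b)$. Set
$$\bar r^j=\epsilon\sqrt{\pi/2}\;\frac{S^{1/2}v_j(b)}{\max\{1,\|S^{1/2}\|\}}.$$
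By the first two facts, $|\bar r^j|\le\epsilon$ and $\bar r^j$ is a nonnegative combination of $g^0,\dots,g^{j-1}$. For small $c$, we have $|\Phi^\top R^j-\bar r^j|=O(\epsilon E)\le\zeta$. This is (M2). ∎

## Appendix E: The Matching Attack

**Proof of Theorem 7.** *Monotonicity.* Suppose $|J|=k+1\ge2$ in Step 1. All members of $J$ get the same accumulated weight $a>0$, and all other classes get zero. If $l\in J$, then $\beta^2a=B_k$ by (6). By (5), Step 2 therefore removes a member with the smallest *score* $x_c+B_k\mathbf 1\{c=l\}$.

The number $B_k$ increases as $k$ decreases, so the scores of surviving classes never decrease. A class removed in an earlier round has logit $x_c$, which is at most its score at removal. Hence no removed class has a larger logit than a surviving one. This proves (M1), and (M2) is immediate.

*Statement 1.* Let $I$ be the classes giving $D_1,\dots,D_k$, and suppose they were above $l$ at all earlier iterates. Then $a_c\ge a_l$ for $c\in I$. By (6),
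$$\epsilon^2\ge\big((k+1)^2+(k+1)+\beta^2\big)a_l^2,$$
so $\beta^2a_l\le B_k$. By (5), $s_c-s_l\ge D_k-B_k>0$ for $c\in I$. The statement follows by induction.

*Statement 2.* While $l$ survives, the other $k$ members of $J$ have the $k$ largest coordinates among classes other than $y$ and $l$. The smallest of their scores is $x_l+D_k$, which is less than the target's score $x_l+B_k$. So $l$ is never removed, and the output is
$$r=\epsilon\,\frac{e_l+\beta e_0-e_y}{\sqrt{2+\beta^2}}.$$
This raises $s_l$ by more than $\epsilon\beta\ge3$ and raises no other logit. The logits at $x$ differ by at most $3$, so the output has label $l$.

*Statement 3.* Theorem 4 gives the upper bound. For the lower bound, use $\Delta$ and $N$ from Appendix B. Put $\bar h=\min\{1,h\}$ and fix $\delta\in(0,1)$. With probability $1-o(1)$,
$$N(t)+2\le K(t+\delta\bar h)/2\qquad\text{for all }0\le t\le2(1-\delta)\bar h. \tag{8}$$
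Indeed, cover this range by a grid of spacing $\delta\bar h/4$, which has $O(1/\delta)$ points. Since $K\bar h\to\infty$, Chernoff's bound gives $N(t)\le Kt/2+\delta K\bar h/4$ at all grid points with probability $1-o(1)$. As $N$ is nondecreasing, (8) follows for large $K$.

The event $\Delta\le2(1-\delta)\bar h$ is independent of (8), and has probability at least $(1-2/K)(1-\delta)\bar h$. Assume both events.

If $D_k\le0$, then $D_k<B_k$. Otherwise put $t=\Delta-D_k\ge0$, so that $k\le N(t)$. Then
$$
\begin{aligned}
D_k\sqrt{(k+1)(k+2)+\beta^2}&\le D_k(k+2)+2\beta\\
&\le\tfrac K2(\Delta-t)(t+\delta\bar h)+2\beta\\
&\le\tfrac K8(\Delta+\delta\bar h)^2+2\beta\\
&\le(1-\delta/2)^2\epsilon\beta^2+2\beta.
\end{aligned}
$$
This is less than $\epsilon\beta^2$ for large $\beta$. So $D_k<B_k$ for all $k$, and statement 2 applies. Letting $\delta\to0$ completes the proof. ∎

**Proof of Proposition 8.** The first gradient has component $\beta/(K-1)$ along $e_0$, and the rest of it has norm at most $\sqrt2$. So the first iterate satisfies
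$$\beta\langle r,e_0\rangle\ge\frac{\epsilon\beta^2}{\sqrt{2K^2+\beta^2}}\ge\frac{\epsilon C_\epsilon^2}{\sqrt{2+C_\epsilon^2}}.$$
For every $c\ne l$, we have $(s_l-s_c)(x+r)\ge\beta\langle r,e_0\rangle-3-\sqrt2\epsilon$. This is positive when $C_\epsilon$ is large enough. ∎
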